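# Probabilistic Analysis of the Vehicle Routing Problem with Time Windows: Long Routes and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bramel and Simchi-Levi proved that the optimal cost of a Vehicle Routing Problem with Time Windows on $n$ random customers is asymptotic to $2\gamma E(d)n$. Here $E(d)$ is the mean distance to the depot and $\gamma$ is the number of machines per job in an associated scheduling problem. Their distribution is fixed, so the mean number $1/\gamma$ of customers per route is constant. We study how far the formula extends when the distribution changes with $n$. We assume independent customers whose locations are bounded and independent of their other data. Release times have conditional densities with a given modulus of continuity, and every window exceeds its service time by a slack of at least $b\ge0$. Loads, service times and window lengths are otherwise arbitrary. We show that the expected optimal cost lies between $2\gamma E(d)n$ and $(2E(d)+\epsilon)\gamma n+C\min\{n^{2/3},\sqrt{n/b}\}$, where $C$ depends only on $\epsilon$, the radius of the region and the modulus. The formula therefore holds whenever $1/\gamma=o(\max\{n^{1/3},\sqrt{nb}\})$. This condition is also necessary for identically distributed customers with a bounded location density, if a fixed fraction of them have slack $O(b+n^{-1/3})$.

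## 1 Introduction

In the Vehicle Routing Problem with Time Windows (VRPTW), identical vehicles based at one depot collect loads from customers in the plane. A visit takes a given time and must fall within a window chosen by the customer. No vehicle may exceed its capacity, and the total length of the routes is to be minimized.

Bramel and Simchi-Levi (1996) showed that large random instances reduce to machine scheduling. One ignores geography, finds the number of machines needed for the customers' jobs, and charges each machine an average round trip. This extends the theorem of Bramel, Coffman, Shor and Simchi-Levi (1992) for routing without windows. Federgruen and van Ryzin (1997a,b) treated general classes of packing and routing problems. They allowed locations and attributes to be dependent, and they bounded rates of convergence. In these limit theorems the distribution stays fixed as $n$ grows, so the fleet is proportional to $n$ and an average route has boundedly many stops.

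Longer routes are better understood without windows. For unit demands, Haimovich and Rinnooy Kan (1985) showed that the trips to and from the depot dominate the cost when a route has $o(\sqrt n)$ stops. With windows, Daganzo (1987a,b) gave continuous approximations for a day divided into periods, and Rifki and Garaix (2023) studied one vehicle with disjoint time slots. For periods of length $b$, such approximations suggest local travel of order $\sqrt{n/b}$. A power $2/3$ appears in the excess supply needed in the dynamic ride-hailing models of Besbes, Castro and Lobel (2022) and Kanoria (2021). We know of no earlier result that identifies the route sizes for which the reduction to scheduling is valid.

In this paper we prove a form of the Bramel–Simchi-Levi theorem that holds for every $n$, uniformly over distributions whose release times satisfy a continuity condition. It allows $o(n^{1/3})$ stops per route for any window lengths, including exact appointments. It allows $o(\sqrt{nb})$ stops when all windows have slack at least $b$. When the slacks have a common order and the locations have a bounded density, the larger of these two ranges is exact, with no logarithmic gap. The original theorem follows as a corollary.

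Section 2 states the model and the results. Section 3 proves the uniform bound, Section 4 proves that it is sharp, and Section 5 derives the limit theorems.

## 2 The Model

The depot is at the origin. The vehicle capacity, the speed and the length of the working day all equal 1. Customer $k\in\{1,\dots,n\}$ has a location $y_k\in\mathbb R^2$ and a *job* $x_k=(w_k,e_k,s_k,l_k)\in[0,1]^4$, with $e_k+s_k\le l_k$. The coordinates are the load, the release time, the service time and the due date. We call $l-e-s$ the *slack* of a job and $\sigma=(w,s,l-e)$ its *shape*.

A route is feasible if its load is at most 1 and there are start times $t_k\in[e_k,l_k-s_k]$ such that
$$t_j+s_j+\|y_j-y_k\|\le t_k$$
whenever $k$ directly follows $j$. Vehicles may wait, and they may leave and reach the depot at any time. Let $Z_n^*$ be the least total length of feasible routes that serve all customers.

The *machine scheduling problem* has the same constraints without the travel times. Let $M^*(F)$ be the least number of machines needed for a collection $F$ of jobs, and let $M_n^*=M^*(x_1,\dots,x_n)$. For independent jobs with common law $\Phi$, subadditivity gives a constant
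$$\gamma=\gamma(\Phi)=\lim_n \mathbb E M_n^*/n=\inf_n \mathbb E M_n^*/n .$$

Fix $R\ge1$ and a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(h)\to0$ as $h\to0$. We make three assumptions.

**(A1)** The pairs $(y_k,x_k)$ are independent, and the average of their $n$ laws is a product $\mu\otimes\Phi$. The measure $\mu$ is supported in the disc of radius $R$ about the depot.

**(A2)** Under $\Phi$, the conditional law of $e$ given the shape $\sigma$ has a density $f_\sigma$ with $|f_\sigma(t)-f_\sigma(t')|\le\omega(|t-t'|)$ for all $t,t'\in\mathbb R$.

**(A3)** Under $\Phi$, the slack is almost surely at least $b$, where $0\le b\le1$.

Assumption (A1) covers identically distributed customers. It also covers arbitrary fixed locations with identically distributed jobs. Assumption (A2) does not require the shape to have a density, and the shapes may span any number of scales. Assumption (A3) is no restriction when $b=0$. Define
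$$E(d)=\int\|y\|\,d\mu(y),\qquad \tau_n(b)=\min\{n^{2/3},\sqrt{n/b}\}=\sqrt{\frac{n}{\max\{b,n^{-1/3}\}}}.$$
The main result is as follows.

**Theorem 2.1** *For every $\epsilon>0$ there is a constant $C=C(\epsilon,R,\omega)$ such that, for all $n$ and all distributions satisfying (A1)–(A3),*
$$2\gamma E(d)\,n\;\le\;\mathbb EZ_n^*\;\le\;\big(2E(d)+\epsilon\big)\gamma n+C\,\tau_n(b).$$

The last term has the correct order.

**Theorem 2.2** *Let the customers be identically distributed and satisfy (A1) and (A2), and let $\mu$ have a density bounded by $\varphi$. Let $b\ge0$, and suppose that the slack is at most $b$ with probability at least $\alpha>0$. For every $\Lambda>0$ there are $c_0>0$ and $n_0$, depending only on $\Lambda,\alpha,\varphi,R,\omega$, such that if $n\ge n_0$ and $\gamma n\le\Lambda\tau_n(b)$, then*
$$\mathbb EZ_n^*\;\ge\;2\gamma E(d)\,n+c_0\,\tau_n(b).$$

Together the two theorems give the threshold.

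**Corollary 2.3** *Fix $R$, $\omega$ and $\mu$, with $E(d)>0$. For each $n$, let (A1)–(A3) hold with $\Phi=\Phi_n$ and $b=b_n$, and let $\gamma_n=\gamma(\Phi_n)>0$.*

*(i) If*
$$1/\gamma_n=o\big(\max\{n^{1/3},\sqrt{nb_n}\}\big),\tag{1}$$
*then $Z_n^*/(\gamma_nn)\to2E(d)$ in mean, and $Z_n^*/M_n^*\to2E(d)$ in probability. Both limits hold almost surely if also $1/\gamma_n=o(\sqrt{n/\log n})$.*

*(ii) Suppose that for each $n$ the customers are identically distributed, and that $\mu$ has a bounded density. Suppose also that, for some fixed $\alpha>0$ and $\Lambda\ge1$, the slack is at most $\Lambda(b_n+n^{-1/3})$ with $\Phi_n$-probability at least $\alpha$. Then $\mathbb EZ_n^*/(\gamma_nn)\to2E(d)$ if and only if (1) holds.*

For example, take loads $1/q_n$ with $q_n$ an integer, zero service times and slacks $b_n\le1/2$. Let the release times have a fixed Lipschitz density that vanishes outside $[0,1/2]$, and let the locations be uniform in a disc. Then $\gamma_n=1/q_n$. For exact appointments ($b_n=0$), the formula holds precisely when $q_n=o(n^{1/3})$. For a fixed positive slack, it holds precisely when $q_n=o(\sqrt n)$.

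Theorem 2.1 of Bramel and Simchi-Levi (1996) is the case of a continuous density in the next statement.

**Corollary 2.4** *If the customers are independent with a fixed law $\mu\otimes\Phi$, where $\mu$ has compact support and $\Phi$ has a density, then $Z_n^*/n\to2\gamma E(d)$ (a.s.).*

Assumption (A2) cannot simply be dropped. Take zero loads, service times $1/2$, and windows $[0,\frac12]$ or $[\frac12,1]$ with equal probability. Then $\gamma=1/2$. But if the locations are independent with an atomless law, no two customers can share a route, and $Z_n^*/n\to2E(d)$.

We do not determine the limit of $Z_n^*/\tau_n(b)$ at or below the threshold. Our constant $C$ also grows too quickly as $\epsilon\to0$ to give a useful rate of convergence for a fixed $\Phi$.

## 3 Proof of Theorem 2.1

We first bound the cost from below by a fractional scheduling problem. We then turn a fractional schedule into routes.

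As in Bramel and Simchi-Levi (1996), we divide the plane into cells and use idle time between jobs for travel. Their cells stay fixed while the number of customers in each tends to infinity. Near the threshold, our cells contain work for only boundedly many vehicles. Local overloads then cannot be avoided, and they must be handled by a small fleet shared among the cells.

We often use three elementary facts.

- Deleting customers from a feasible route keeps it feasible and does not lengthen it.
- A feasible route has length at most $2R+1$.
- *Next Fit:* items of size at most $\beta$ and total size $W$ can be split into at most $1+2W/\beta$ parts, each of total size at most $\beta$.

### 3.1 The Lower Bound

A *machine* is a finite list of jobs with start times $t_i\in[e_i,l_i-s_i]$, such that $t_i+s_i\le t_{i+1}$ and the total load is at most 1. A *fractional schedule* is a finite measure $\pi$ on machines. Its total mass is $|\pi|$, and its *job measure* is
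$$J_\pi(S)=\int\#\{i:x_i\in S\}\,d\pi .$$
Let $\bar\gamma=\inf\{|\pi|:J_\pi=\Phi\}$. Both the load and the total service time of a machine are at most 1. Hence $\int w\,d\Phi\le\bar\gamma$ and $\int s\,d\Phi\le\bar\gamma$.

For a route, call twice the distance from the depot to its farthest customer its *radial length*. Let $Y$ be the sum of the radial lengths in an optimal solution, so that $Y\le Z_n^*$. The next lemma is the lower bound argument of Bramel and Simchi-Levi in fractional form.

**Lemma 3.1** *We have $\bar\gamma\le\gamma$. Under (A1), $\mathbb EY\ge2\bar\gamma E(d)n$.*

**Proof.** Let $F$ be a random finite collection of jobs with mean measure $\lambda\Phi$. Choose an optimal schedule of $F$ measurably, by taking the first optimal ordered partition and the earliest start times. The mean measure of its machines is a fractional schedule with job measure $\lambda\Phi$ and mass $\mathbb EM^*(F)$. Thus $\mathbb EM^*(F)\ge\lambda\bar\gamma$. Taking independent jobs with law $\Phi$ gives $\bar\gamma\le\gamma$.

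Now let $F_r$ consist of the jobs with $\|y_k\|>r$. The routes that go beyond distance $r$ provide a schedule for $F_r$. Therefore $Y\ge2\int_0^\infty M^*(F_r)\,dr$. By (A1), the mean measure of $F_r$ is $n\mu(\|y\|>r)\Phi$. Taking expectations proves the claim. ∎

We will prove the upper bound with $\bar\gamma$ in place of $\gamma$, and deduce at the end that $\bar\gamma=\gamma$.

### 3.2 Preparing a Fractional Schedule

Fix an integer $K\ge9$ and put
$$\eta=\frac1{K+1},\qquad D=2\eta^{-3},\qquad B=D-\eta^{-2},\qquad H=K(D+1).$$
Choose $h\in(0,1]$ with $\omega(h)\le\eta$, and let $\theta=\eta h/7$. In this section $C$ denotes constants that depend only on $\eta,R,\omega$, and $c$ denotes absolute constants. Write
$$L=\bar\gamma n,\qquad\tau=\tau_n(b),\qquad\Delta=\tau/n,\qquad p=\theta b .$$
The definition of $\tau$ gives
$$\tau\ge1,\qquad\Delta\le1,\qquad\Delta(b+\Delta)\ge1/\tau.\tag{2}$$

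A start time $t$ is *safe* for a job if $[t-p,t+2p]\subset[e,l-s]$. By (A3), every feasible start time is within $2p$ of a safe one. The *padded interval* of a job started at $t$ is
$$I=[t,\;t+(1+\theta)s+\Delta).$$
The job is *active* at time $u$ if $u\in I$.

A *reserve* is a finite measure $\rho$ on jobs with safe start times. Let $J_\rho$ be its job marginal, and define
$$\|\rho\|=\max\Big\{\sup_u\rho(u\in I),\ \int w\,d\rho\Big\}.$$

**Lemma 3.2** *There are fractional schedules $\pi_1,\dots,\pi_T$, with $T\le C$, and a reserve $\rho$ such that $\sum_\nu J_{\pi_\nu}+J_\rho=n\Phi$ and*
$$|\pi|:=\sum_\nu|\pi_\nu|\le(1+2\eta)L+C\tau,\qquad\|\rho\|\le6\eta L+C\tau .$$
*For each type $\nu$ there is a partition of the time axis into zones $S_0,\dots,S_H$, possibly empty, and there are budgets $\beta_0,\dots,\beta_H\ge0$ with sum at most 1. Every machine of $\pi_\nu$ has the following properties.*

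*(a) Its start times are safe. Its padded intervals are disjoint, and each lies in one zone.*

*(b) For $i\ge1$, it has at most one job in zone $i$, and that job has load at most $\beta_i$.*

*(c) Its jobs in zone 0 each have load at most $\beta_0/D$, and their total load is at most $(1-\eta)\beta_0$.*

**Proof.** Start from a fractional schedule with job measure $n\Phi$ and mass at most $L+1$. We modify it in four steps. Random operations on machines are understood as kernels applied to the measure.

*Step 1: Cutting.* Cut each machine into pieces with at most $\lceil\theta/\Delta\rceil$ jobs. The mass increases by at most $n\Delta/\theta=\tau/\theta$.

*Step 2: Making room.* Rank the jobs of each machine by load, $w_{(1)}\ge w_{(2)}\ge\cdots$, extending the list by zeros. Call the jobs of rank at most $H$ *large* and the others *small*. Let $g=\theta/(4H)$.

Between consecutive jobs $i$ and $i+1$, insert idle time $\theta s_i+\Delta$. Insert a further $2g$ if either job is large. These three kinds of idle time each total at most $\theta$. So job $i$ is postponed by some $a_i\in[0,3\theta]$.

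Let $t_i'$ be the safe time nearest to the original start time $t_i$. Draw one variable $U$, uniform on $[0,h]$, for the whole machine. Start job $i$ at $t_i+a_i+U$, and translate its window by $a_i+t_i-t_i'+U$. The new start time is safe for the new window, and the padded intervals are disjoint. Finally, multiply the measure by $1/(1-\eta)$. Its mass will not change again, and the bound on $|\pi|$ follows.

Since $a_i+t_i-t_i'\in[-2\theta,5\theta]$, each translation is uniform on an interval of length $h$ containing $[5\theta,h-2\theta]$. The latter interval has length $(1-\eta)h$. Hence the new job measure dominates the average of the time translates of $n\Phi$ over $[5\theta,h-2\theta]$. If $\Psi$ is the law of the shape, (A2) shows that this average dominates
$$n\,\Psi(d\sigma)\,\big(f_\sigma(e)-\eta\big)^+de .$$
Delete the jobs whose windows have left $[0,1]$. The domination is unaffected.

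To cover the rest of $n\Phi$, put into the reserve the measure $\eta n\,\Psi(d\sigma)\,de$, restricted to windows inside $[0,1]$, with start times $e+p$. Its load is at most $\eta L$. Its active mass at any time is at most
$$\eta n\int\big((1+\theta)s+\Delta\big)\,d\Psi\le\eta(2L+\tau).$$

*Step 3: Freeing capacity.* Keep the ranks from Step 2, and let $V=\sum_{i>K}w_{(i)}$. Choose $r$ uniformly from $\{1,\dots,K\}$. Move to the reserve all remaining jobs with rank congruent to $r$ modulo $K$. This adds at most $|\pi|/K$ to $\|\rho\|$.

For each $j\ge0$, the load $w_{(r+jK)}$ is at least the average load over ranks $(j+1)K+1,\dots,(j+2)K$. The load left on the machine is therefore at most $1-V/K$.

Give the job of rank $i\le H$ its own load as budget $\beta_i$, with $\beta_i=0$ if it is absent. Let $W\le V$ be the load of the remaining small jobs, and put $\beta_0=W+V/K$. The budgets sum to at most 1. Also $W\le(1-\eta)\beta_0$, and each small job has load at most $V/(H-K)\le\beta_0/D$.

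For $i\ge1$, let $S_i$ be the padded interval of the job of rank $i$, rounded outward to a half-open interval with endpoints in $g\mathbb Z$. If that job is absent, let $S_i=\emptyset$. The gaps $2g$ make these sets disjoint from each other and from the padded intervals of the small jobs. Let $S_0$ be the complement of their union. Now (a)–(c) hold. All endpoints lie in $[0,4]$, so at most $C$ partitions occur.

*Step 4: Rounding the budgets.* We apply the linear grouping of Fernandez de la Vega and Lueker (1981) to each zone. Let $Q=(H+1)/\eta$, and consider the machines with one given partition.

For each $i\in\{0,\dots,H\}$, divide these machines into $Q$ classes of equal mass, in increasing order of $\beta_i$, breaking ties at random. There are numbers $0=\beta_i^{(0)}\le\dots\le\beta_i^{(Q)}$ such that $\beta_i\in[\beta_i^{(q-1)},\beta_i^{(q)}]$ on class $q$. Determine all these classes before making any change.

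Give each machine of class $q$ the new budget $\beta_i^{(q-1)}$. Replace its contents in zone $i$ by the original zone $i$ contents of a random machine of class $q-1$, or by nothing if $q=1$. Move the original zone $i$ contents of class $Q$ to the reserve.

No machine's budget has increased. All contents have moved to a budget at least as large as their old one. Thus (a)–(c) remain true. The combined job measure is unchanged, and $\|\rho\|$ increases by at most $(H+1)|\pi|/Q=\eta|\pi|$. A *type* consists of a partition and the $H+1$ class numbers. There are at most $C$ types.

We now have $\sum_\nu J_{\pi_\nu}+J_\rho\ge n\Phi$ and
$$\|\rho\|\le\eta(2L+\tau)+3\eta|\pi|\le6\eta L+C\tau .$$
To obtain equality of the job measures, retain each job $x$ with probability equal to the density of $n\Phi$ with respect to $\sum_\nu J_{\pi_\nu}+J_\rho$ at $x$. Deleting jobs preserves all the other properties. ∎

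### 3.3 Assigning Customers to Machines

We next use randomized rounding, in the spirit of Raghavan and Thompson (1987). Random marks will serve as a coarse record of the load on a machine.

On each machine of each $\pi_\nu$, *mark* the zone 0 jobs independently, a job of load $w$ with probability $Dw/\beta_0$. If $\beta_0=0$, mark nothing. The *level* of a zone 0 job is the number of marked jobs before it on its machine. Given the machine, the mark of a job is independent of its level.

The *record* of a job consists of its type (or the word "reserve"), its start time and, in zone 0, its level. By Lemma 3.2, the resulting measure on jobs with records has job marginal $n\Phi$. Disintegrate it over the job.

Each customer $k$ now independently draws a record from the conditional law given $x_k$. Denote the start time in this record by $t_k$. If the record is in zone 0, the customer also draws a mark $z_k\in\{0,1\}$ with mean $Dw_k/\beta_0$, using the budget of its type (again $z_k=0$ if $\beta_0=0$). The mean measure of the customers' jobs, records and marks then equals that of the marked schedules and the reserve.

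Cover $[-R,R]^2$ by a square grid of disjoint cells $A_1,\dots,A_N$, each with diagonal
$$\delta=\frac{\eta\theta}{24}\sqrt{\Delta(b+\Delta)} .$$
By (2), we may take $N\le C\tau$. Fix an integer $m\ge3$, depending only on $\eta$, such that
$$m^{-1/3}\le\eta,\qquad12Bm^{2/3}+H\sqrt m\le\eta m .$$

Assign the customers of type $\nu$ in cell $A_i$ independently and uniformly to $\lceil\mu(A_i)|\pi_\nu|/m\rceil$ *groups*. By (A1), the mean measure of a group $G$ is that of a marked fractional schedule $\pi_G$. This schedule is a multiple of $\pi_\nu$, and its mass is at most $m$. If $\Gamma_i$ is the number of groups in $A_i$ and $\Gamma=\sum_i\Gamma_i$, then
$$m\Gamma_i\le\mu(A_i)|\pi|+mT,\qquad m\Gamma\le|\pi|+C\tau.\tag{3}$$

Fix a group $G$. Let $\bar N_a(u)\le m$ be the expected number of its zone 0 customers of level $a$ that are active at $u$. *Reject* a zone 0 customer $k$ of level $a$ in either of two cases:

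- $a\ge B$;
- more than $\bar N_a(t_k)+m^{2/3}$ other zone 0 customers of $G$ with level $a$ are active at $t_k$.

Accept all other customers of $G$. These rules do not use the customers' marks.

**Lemma 3.3** *For each group, the following hold.*

*(a) The expected number of rejected customers active at any fixed time is at most $3\eta m$. So is the expected total load of the rejected customers.*

*(b) The accepted customers can be placed on machines, each with disjoint padded intervals and load at most 1, whose expected number is at most $(1+7\eta)m$.*

**Proof.** (a) The number of marks on a machine of $\pi_G$ has mean at most $(1-\eta)D$ and variance at most $D$. By Chebyshev's inequality, it reaches $B=(1-\eta/2)D$ with probability at most $4/(\eta^2D)=2\eta$. So the first rule contributes at most $2\eta m$ to each expectation.

Given all the data of customer $k$, the count in the second rule is a sum of independent indicators with mean at most $\bar N_a(t_k)$. This rule therefore rejects $k$ with conditional probability at most $m^{-1/3}\le\eta$. It contributes at most $\eta m$ to each expectation.

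(b) First consider zone 0. Process its accepted customers in order of start time, breaking ties by index. Each machine in use will carry a level. Put a customer $k$ of level $a$ on the idle machine of level $a$ with the lowest index. If there is none, open a new machine at level $a$. When the padded interval of $k$ ends, the machine becomes idle at level $a+z_k$. No machine receives more than $B$ marked customers.

Let $O_a$ be the number of machines opened at level $a<B$. Let $F_a(u)$ count the accepted marked customers of level $a$ whose padded intervals have ended by $u$, and put $F_{-1}=0$.

Suppose that the last opening at level $a$ occurs at time $u$. By then $O_a+F_{a-1}(u)$ machines have reached level $a$. Each of them is busy at that level or has moved up. Since the customer who caused the opening was accepted,
$$O_a\le\bar N_a(u)+m^{2/3}+1+F_a(u)-F_{a-1}(u).\tag{4}$$

Let $\bar F_a(u)$ be the mean of the count $F_a(u)$ with rejected customers included. Consider a machine of $\pi_G$. It cannot both have a level $a$ job active at $u$ and have finished its marked level $a$ job by $u$. For $a\ge1$, either event implies that it has finished its marked level $a-1$ job. Integrating over the machines gives
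$$\bar N_a(u)+\bar F_a(u)-\bar F_{a-1}(u)\le m\,\mathbf 1\{a=0\}.\tag{5}$$

The expected number of marked customers of level $a$ is at most $m$. Symmetrization and Doob's $L^2$ inequality bound the expected maximal deviation of their counting process from its mean by $4\sqrt m$. The expected number of them that are rejected is at most $m^{2/3}$. Hence
$$\mathbb E\sup_u|F_a(u)-\bar F_a(u)|\le4\sqrt m+m^{2/3}.$$
Together with (4) and (5), this gives
$$\mathbb E\Big(\sum_{a<B}O_a-m\Big)^+\le12Bm^{2/3}.\tag{6}$$

We must also respect the budget $\beta_0$. This is automatic if $\beta_0=0$, so assume $\beta_0>0$. Let $W_v$ be the load of the $v$th machine opened, and put
$$\xi_v=\sum_{k\text{ on }v}(Dw_k/\beta_0-z_k).$$
Condition on everything except the marks. The machine chosen for $k$ depends only on the marks of customers processed earlier. Thus $\xi_v$ is a sum of martingale differences, and
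$$\sum_v\mathbb E\xi_v^2\le\mathbb E\sum_{k\text{ in zone }0}Dw_k/\beta_0\le Dm .$$
If $W_v>\beta_0$, then $\xi_v>D-B=\eta D/2$. Next Fit splits such a machine into machines of load at most $\beta_0$, and the number added is at most
$$2W_v/\beta_0\le2+2\xi_v/D\le12\,\xi_v^2/(\eta D)^2 .$$
The expected total number added is at most $12m/(\eta^2D)=6\eta m$.

For $i\ge1$, the number $n_i$ of customers in zone $i$ is a sum of independent indicators with mean at most $m$. So $\mathbb E(n_i-m)^+\le\sqrt m$.

For each $j$, combine the $j$th zone 0 machine with the $j$th customer of every other zone, whenever these exist. The zones are disjoint and the budgets sum to at most 1, so the combined machines have the required properties. Their number is the largest of the $H+1$ counts. By (6), its expectation is at most
$$m+12Bm^{2/3}+6\eta m+H\sqrt m\le(1+7\eta)m .\qquad∎$$

### 3.4 From Machines to Routes

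Few (1955) proved that any $j$ points in a unit square lie on a path of length at most $\sqrt{2j}+7/4$. It follows that we can visit $j$ points of a cell, with prescribed first and last points, and then move to any prescribed point of the cell, along a walk of length at most
$$6\delta\sqrt j=\frac\eta4\sqrt{\theta^2(b+\Delta)\cdot j\Delta}\;\le\;\frac\eta4(\theta p+j\Delta).\tag{7}$$
Let $\underline d_i$ be the distance from the depot to $A_i$.

**Lemma 3.4** *Suppose that some customers in $A_i$ have safe start times, disjoint padded intervals and total load at most 1. Then they can be served by one route of length at most $2\underline d_i+3\eta$.*

**Proof.** Form batches in order of time. If $u$ is the earliest start time not yet used, the next batch consists of all customers with start times in $[u,u+p]$. Suppose that it has $j$ customers and total service time $S$.

Let $u'$ be the first start time of the following batch. For the final batch, let $u'$ be the larger of $u+p$ and the end of its last padded interval. In both cases,
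$$u'-u\ge\max\{p,(1+\theta)S+j\Delta\}\ge S+\tfrac12(\theta p+j\Delta).\tag{8}$$
The second inequality follows by averaging the two terms with weights $\theta/(1+\theta)$ and $1/(1+\theta)$.

The vehicle begins the batch at time $u$ at its earliest customer. It follows the walk in (7), serving the latest customer last, and proceeds to the next batch. By (7) and (8), it arrives by time $u'$ and travels at most $\frac\eta2(u'-u)$.

If $j=1$, service starts at the assigned time. If $j\ge2$, the first $j-1$ padded intervals lie in $[u,u+p]$. Their total service time is then at most $p$, and $j\Delta\le2p$. By (7), the travel time is also at most $p$. Every service thus starts in $[u,u+2p]\subset[t_k-p,t_k+2p]$, which is feasible because $t_k$ is safe.

The intervals $[u,u')$ are disjoint subsets of $[0,3]$. Hence the route has length at most $2\underline d_i+2\delta+3\eta/2\le2\underline d_i+3\eta$. ∎

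### 3.5 The Leftover Customers

Call the rejected customers and the reserve customers *leftover*. Let $X_i(u)$ be the number of leftover customers in $A_i$ that are active at $u$. For $\mathbf u=(u_1,\dots,u_N)$, put $X(\mathbf u)=\sum_iX_i(u_i)$.

**Lemma 3.5** *For every fixed $\mathbf u\in\mathbb R^N$,*
$$m\log\mathbb E\,e^{X(\mathbf u)/m}\le2\|\rho\|+35\sqrt\eta\,m\Gamma .$$

**Proof.** Treat the reserve customers as one additional group, numbered 0. Write $X(\mathbf u)=\sum_GX_G$ according to groups. Each $X_G$ depends only on the customers that fall in $G$, and it cannot decrease when a customer is added. We claim that
$$\mathbb E\prod_Ge^{X_G/m}\le\prod_G\mathbb E\,e^{X_G/m}.\tag{9}$$

This is the usual negative association of balls in bins (see Joag-Dev and Proschan (1983)), and it has a short proof. One customer at a time, give each group its own independent copy of that customer. The group uses its copy only if the copy falls in that group. Just before customer $k$ is replaced, condition on all other variables. The factor for $G$ then has the form $\alpha_G+\zeta_G$. Here $\alpha_G\ge0$ is constant, and $\zeta_G\ge0$ vanishes unless $k$ falls in $G$. At most one $\zeta_G$ is nonzero, so
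$$\mathbb E\prod_G(\alpha_G+\zeta_G)\le\prod_G(\alpha_G+\mathbb E\zeta_G).$$
Thus no replacement decreases the expected product. After all replacements the factors are independent, which proves (9).

The variable $X_0$ is a sum of independent indicators with mean $\sum_i\mu(A_i)\rho(u_i\in I)\le\|\rho\|$. Hence $\mathbb E\,e^{X_0/m}\le e^{2\|\rho\|/m}$.

For a group $G$ in $A_i$, let $N_G\ge X_G$ count all its customers active at $u_i$. This is a sum of independent indicators with mean at most $m$, so $\mathbb E\,e^{3N_G/m}\le e^6$. For $0\le x\le y$ we have $e^x\le1+\sqrt x\,e^{3y/2}$. The Cauchy–Schwarz inequality and Lemma 3.3(a) now give
$$\mathbb E\,e^{X_G/m}\le1+\sqrt{3\eta}\,e^3\le e^{35\sqrt\eta}.$$
Substitute these bounds in (9). ∎

To serve the leftover customers we use the theorem of Dilworth (1950): a finite partially ordered set can be partitioned into as many chains as there are elements in its largest antichain. Viewing a fleet as a cover by chains is classical; see Dantzig and Fulkerson (1954). We bound the antichains by counting discretized Lipschitz functions, a standard device in the theory of random matchings.

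**Lemma 3.6** *The leftover customers can be served by feasible routes whose expected number is at most $c\sqrt\eta\,L+C\tau$.*

**Proof.** We first ignore loads and form *tasks*. Each task $\alpha$ has a location $y_\alpha$ and a time interval $[t^-_\alpha,t^+_\alpha]$.

Call a customer *short* if its padded interval has length at most $p$. There are none unless $\Delta\le p$. Every leftover customer $k$ that is not short forms one task, at $y_k$, with interval $[t_k,t_k+s_k]$.

For each cell $A_i$ and integer $q\ge0$, consider the short leftover customers with start times in $[qp,(q+1)p)$. Pack them by Next Fit into *bundles* of total padded length at most $p$. The number of these bundles is at most
$$1+\frac2p\int_{qp}^{(q+2)p}X_i(u)\,du.\tag{10}$$
A bundle of $j$ customers has total service time at most $p$, and $j\Delta\le p$. By (7), a vehicle can serve it during $[qp,(q+2)p]$, starting and ending at one of its members. This is feasible because the start times are safe. The bundle forms a task with that location and that interval.

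Define $\alpha\prec\alpha'$ if $t^+_\alpha+\|y_\alpha-y_{\alpha'}\|<t^-_{\alpha'}$. By the triangle inequality, this is a strict partial order. Apart from capacity, one vehicle can perform any chain.

Let $\mathcal A$ be a nonempty antichain, and define
$$\psi(y)=\max_{\alpha\in\mathcal A}\big(t^-_\alpha-\|y-y_\alpha\|\big)^+ .$$
This function is 1-Lipschitz and takes values in $[0,1]$. Since $\mathcal A$ is an antichain, $t^-_\alpha\le\psi(y_\alpha)\le t^+_\alpha$ for every $\alpha\in\mathcal A$. Let $u_i$ be $\sup_{A_i}\psi$ rounded up to a multiple of $\delta$. Then
$$u_i\in[t^-_\alpha,\;t^+_\alpha+2\delta)\qquad\text{for every }\alpha\in\mathcal A\text{ located in }A_i.\tag{11}$$
The values $u_i$ on neighboring cells differ by $0$ or $\pm\delta$. Therefore $\mathbf u$ belongs to a deterministic set $\mathcal U$ with
$$|\mathcal U|\le(2+1/\delta)3^N\le9^N .$$

By (7) with $j=1$, we have $2\delta\le(\theta p+\Delta)/12$. A customer that is not short satisfies $\theta p\le2(\theta s_k+\Delta)$, and hence $2\delta\le\theta s_k+\Delta$. By (11), if such a customer belongs to $\mathcal A$ and lies in $A_i$, it is active at $u_i$.

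If bundles exist, then $2\delta\le p$. A bundle of $\mathcal A$ in $A_i$ then has $u_i\in[qp,(q+3)p)$, which leaves three possible values of $q$. By (10), the number of such bundles is at most
$$3+\frac4p\int_{u_i-3p}^{u_i+2p}X_i(u)\,du .$$
Summing over the cells gives $|\mathcal A|\le3N+21\bar X(\mathbf u)$, where $\mathbf 1=(1,\dots,1)$ and
$$\bar X(\mathbf u)=\frac1{21}X(\mathbf u)+\frac{20}{21}\int_0^1X\big(\mathbf u+(5v-3)p\mathbf 1\big)\,dv .$$

The variable $\bar X(\mathbf u)$ is an average of values of $X$ at deterministic vectors. By Jensen's inequality, it also satisfies the bound of Lemma 3.5. Consequently,
$$\mathbb E\max_{\mathbf u\in\mathcal U}\bar X(\mathbf u)\le m\log\sum_{\mathbf u\in\mathcal U}\mathbb E\,e^{\bar X(\mathbf u)/m}\le mN\log9+2\|\rho\|+35\sqrt\eta\,m\Gamma .$$
By Dilworth's theorem, Lemma 3.2 and (3), the tasks can be covered by chains whose expected number is at most $c\sqrt\eta L+C\tau$.

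Finally, split the resulting routes by Next Fit to respect the capacity. The number of routes added is at most twice the total leftover load. By Lemma 3.3(a), its expectation is at most $2\|\rho\|+6\eta m\Gamma\le c\eta L+C\tau$. ∎

### 3.6 The Upper Bound

Serve the accepted customers by Lemmas 3.3 and 3.4, and the leftover customers by Lemma 3.6. This gives
$$\mathbb EZ_n^*\le(1+7\eta)\sum_i(2\underline d_i+3\eta)\,m\Gamma_i+(2R+1)\big(c\sqrt\eta L+C\tau\big).$$
Cells that contain groups have $\underline d_i\le R$, and $\sum_i\underline d_i\mu(A_i)\le E(d)$. From (3) and Lemma 3.2 we obtain
$$\mathbb EZ_n^*\le\big(2E(d)+cR\sqrt\eta\big)\bar\gamma n+C\tau .$$
Choose $K$ so large that $cR\sqrt\eta\le\epsilon$. We have proved the upper bound with $\bar\gamma$ in place of $\gamma$.

Apply this bound to independent jobs with law $\Phi$, all located at one point at distance 1 from the depot. In that instance $Z_n^*=2M_n^*$, so
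$$2\gamma n\le(2+\epsilon)\bar\gamma n+Cn^{2/3}.$$
Letting $n\to\infty$ and then $\epsilon\to0$ gives $\gamma\le\bar\gamma$. By Lemma 3.1, $\gamma=\bar\gamma$, and both inequalities of Theorem 2.1 follow. ∎

## 4 Proof of Theorem 2.2

We show that a route whose length is close to its radial length can serve only a few customers with narrow windows. The method is a first moment count, as used for chains in random orders (see Bollobás and Brightwell (1991)).

Put $\tau=\tau_n(b)$, and call a customer *tight* if its slack is at most $b$. The densities $f_\sigma$ vanish outside $[0,1]$, so they are bounded by $\omega(1)$. Enlarge $\varphi$ so that it bounds them too. For a unit vector $v$, the *$v$-width* of a route is the sum, over its legs, of the absolute values of their components orthogonal to $v$.

**Lemma 4.1** *There is a constant $C_0=C_0(R,\varphi)$ with the following property. Fix a unit vector $v$ and numbers $\kappa,\lambda>0$, and let $j=\lceil\lambda n/\tau\rceil$. The probability that some feasible route of $v$-width at most $\kappa$ serves at least $j$ tight customers is at most*
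$$\big[C_0\,\kappa\,(\lambda^{-2}+\lambda^{-3})\big]^j .$$

**Proof.** Fix an ordered list of $j$ distinct customers, and suppose that they are tight and are visited in this order by such a route.

Consider the $j$ increments of their locations, starting from the depot. The components along $v$ have absolute sum at most $2R+1$. The orthogonal components have absolute sum at most $\kappa$. An $\ell^1$ ball of radius $r$ in $\mathbb R^j$ has volume $(2r)^j/j!\le(6r/j)^j$. The locations therefore satisfy these conditions with probability at most
$$\big[36\varphi(2R+1)\kappa/j^2\big]^j .$$

The start times are nondecreasing and lie in $[0,1]$. Rounded down to multiples of $1/j$, they form one of at most $\binom{2j}j\le4^j$ sequences. For a given sequence, each release time must lie in a specified interval of length $b+1/j$. The release times satisfy this necessary condition with probability at most $[4\varphi(b+1/j)]^j$.

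Locations and jobs are independent, and there are at most $n^j$ lists. The probability in the lemma is thus at most
$$\big[144\varphi^2(2R+1)\kappa\,(nb/j^2+n/j^3)\big]^j .$$
Now use $j\ge\lambda\max\{n^{1/3},\sqrt{nb}\}$. ∎

Let $\Lambda_1=2R\Lambda+1$. If $\mathbb EZ_n^*>\Lambda_1\tau$, the theorem holds with $c_0=1$. Otherwise, Markov's inequality gives $Z_n^*\le2\Lambda_1\tau$ with probability at least $1/2$.

Choose $r_0>0$ so that the disc of radius $r_0$ has area $1/(2\varphi)$. Call a customer *far* if it lies outside this disc about the depot. Let $\lambda_0=\alpha r_0/(8\Lambda_1)$. Choose $\kappa>0$ and $\lambda_1>0$ such that
$$C_0\kappa(\lambda_0^{-2}+\lambda_0^{-3})\le\tfrac12,\qquad C_0(2R+1)(\lambda_1^{-2}+\lambda_1^{-3})\le\tfrac12 .$$
Let $\mathcal V$ be a finite set of unit vectors such that every unit vector is within $\kappa/(4R+2)$ of one of them.

By Chebyshev's inequality and Lemma 4.1, the following three statements hold with probability tending to 1, uniformly over the distributions considered.

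1. At least $\alpha n/4$ customers are both far and tight.
2. Every feasible route serves fewer than $\lambda_1n/\tau$ tight customers.
3. Every feasible route that serves at least $\lambda_0n/\tau$ tight customers has $v$-width greater than $\kappa$ for all $v\in\mathcal V$.

For $n\ge n_0$, these statements and the bound $Z_n^*\le2\Lambda_1\tau$ hold together with probability at least $1/4$. Consider an optimal solution on this event.

At most $\Lambda_1\tau/r_0$ routes serve far customers. Those among them with fewer than $\lambda_0n/\tau$ tight customers serve at most $\alpha n/8$ far tight customers in all. By statements 1 and 2, at least $\alpha\tau/(8\lambda_1)$ routes serve $\lambda_0n/\tau$ or more tight customers.

By statement 3, each of these routes has $v$-width greater than $\kappa/2$ for every unit vector $v$. Take $v$ in the direction of its farthest customer, at distance $r\le R$. The components of its legs along $v$ have absolute sum at least $2r$. By Minkowski's inequality, its length is at least
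$$\sqrt{4r^2+\kappa^2/4}\;\ge\;2r+\kappa_1,\qquad\text{where }\kappa_1=\sqrt{4R^2+\kappa^2/4}-2R>0 .$$
Thus $Z_n^*-Y\ge\kappa_1\alpha\tau/(8\lambda_1)$ with probability at least $1/4$, while $Z_n^*-Y\ge0$ always. Lemma 3.1 and the identity $\bar\gamma=\gamma$ now give
$$\mathbb EZ_n^*\ge2\gamma E(d)n+\frac{\kappa_1\alpha}{32\lambda_1}\,\tau .\qquad∎$$

## 5 The Limit Theorems

Changing one customer changes $Z_n^*$ by at most $2R$, since that customer can be deleted and then served alone. The bounded differences inequality of McDiarmid (1989) therefore gives
$$\mathbb P\big(|Z_n^*-\mathbb EZ_n^*|>t\big)\le2\exp\big(-t^2/(2R^2n)\big).\tag{12}$$

**Proof of Corollary 2.3.** Condition (1) says that $\gamma_nn/\tau_n(b_n)\to\infty$. Theorem 2.1 then gives $\mathbb EZ_n^*/(\gamma_nn)\to2E(d)$. Since $\tau_n(b_n)\ge\sqrt n$, inequality (12) gives convergence in mean. If $\gamma_nn/\sqrt{n\log n}\to\infty$, the Borel–Cantelli lemma gives almost sure convergence. Placing all customers at one point at distance 1 shows that $M_n^*/(\gamma_nn)\to1$ in the same senses. This proves (i) and the sufficiency in (ii).

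For necessity, put $b_n'=\Lambda(b_n+n^{-1/3})$. Then $\tau_n(b_n)\le\sqrt{2\Lambda}\,\tau_n(b_n')$. If (1) fails, $\gamma_nn/\tau_n(b_n')$ is bounded along a subsequence. By Theorem 2.2, $\mathbb EZ_n^*/(\gamma_nn)-2E(d)$ is bounded below by a positive constant for all large $n$ in that subsequence. ∎

**Proof of Corollary 2.4.** Choose a sequence $g_1,g_2,\dots$ of Lipschitz probability densities on $\mathbb R$ with the following property. For every $r\in(0,1]$, those that vanish outside $[0,r]$ are $L^1$-dense among the probability densities on $[0,r]$.

Fix $\xi\in(0,1)$. For almost every shape $\sigma$ there is a first index $i(\sigma)$ such that $g_{i(\sigma)}$ vanishes outside $[0,1-(l-e)]$ and is within $\xi$ of the conditional density of $e$ in $L^1$. Choose $i_0$ such that $i(\sigma)\le i_0$ with probability at least $1-\xi$. Define $\Phi'$ by conditioning the shape on this event and drawing $e$ from $g_{i(\sigma)}$.

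The law $\Phi'$ satisfies (A2) with a linear modulus. It can be coupled with $\Phi$ so that the jobs differ with probability at most $2\xi$. Replacing $\Phi$ by $\Phi'$ thus changes $\mathbb EZ_n^*/n$ by at most $4R\xi$, and $\gamma$ by at most $2\xi$. Apply Theorem 2.1 to $\Phi'$, let $n\to\infty$, and then let $\epsilon$ and $\xi$ tend to 0. This gives $\mathbb EZ_n^*/n\to2\gamma E(d)$. Almost sure convergence follows from (12). ∎
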